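# Limits of Loss-Independent Monotone Approximation in Ordinal Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone approximation relabels a training set so that it respects a dominance relation at the smallest possible loss. We ask how well this can be done before the loss is known. Each object receives a distribution over the $K$ classes, these distributions are ordered by stochastic dominance, and each user takes the Bayes decision for their own loss. We compare the resulting empirical risk with that of the best monotone labeling, in the worst case over training sets of size $n$ and over monotone loss functions. For two classes, ratio 1 is known to be attainable. We prove that the best ratio is $(1+o(1))n^{1/3}$ for three classes and $\Theta(\sqrt n)$, uniformly in $K$, for four or more. The lower bounds need only one attribute and hold, up to constants, for convex losses. Isotonic distributional regression has worst-case ratio $\Theta(n)$ for $K\ge3$, but for $K\ge4$ halving its cumulative log-odds attains the optimal order. We also characterize the monotone losses that can always be optimized exactly together with all linear losses.

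## 1 Introduction

Knowledge of monotone relationships can be used to clean a dataset. If an object is at least as good as another on every attribute but has a lower label, the pair contradicts that knowledge. Kotłowski and Słowiński [1] studied *monotone approximation*, which removes all such contradictions at the smallest total loss, as a preprocessing step. They also identified the *monotone loss functions*, for which Bayes decisions are monotone whenever the class distributions are ordered by stochastic dominance.

Data are often cleaned once and then used for several purposes. For example, a bank may use one table of credit grades to approve loans, to set prices and to select cases for audit. Each task has its own costs and its own monotone approximation. The theorem of [1] suggests a common solution: replace the labels by stochastically ordered distributions, and let each user take the Bayes decision. Every user with a monotone loss then obtains a monotone labeling. We ask how close to optimal all these labelings can be.

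For two classes, isotonic regression makes all of them optimal. This classical property [2] has recently been used in omniprediction [3,4], the study of predictors that serve many losses at once. For $K$ classes, one can apply isotonic regression at each class threshold [5]. The resulting estimate is optimal for absolute error and for every linear loss [6,7]. Under the name *isotonic distributional regression*, it is known to be optimal for all mixtures of elementary quantile scores [8]; see also [9].

The closest negative results we know concern exact optimality in different models. Mühlemann and Ziegel [10] show that simultaneously optimal solutions can fail to exist for bivariate functionals. Hu, Tian and Yang [11, Appendix B] give a numerical example in which a multiclass version of isotonic regression depends on the proper loss. We know of no earlier bounds on the ratio attainable over the whole class of monotone losses.

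The paper has two parts. In the first, we determine where exact optimality ends and construct training sets on which every estimate loses a polynomial factor. For $K\ge4$, a guarantee $C_1$ for linear losses and a guarantee $C_2$ for convex losses must satisfy $C_1C_2=\Omega(n)$. When $K$ and $n$ grow, linear and asymmetric squared losses alone exclude a bounded ratio.

In the second part, we give matching estimates. Multiplying the cumulative log-odds of the isotonic estimate by $\gamma\in[\frac12,1]$ gives ratio at most $n^{1-\gamma}$ for linear losses and $O(n^\gamma)$ for all monotone losses. For three classes, a separate construction attains $n^{1/3}$ with the sharp leading constant. Both upper bounds hold for any number of attributes.

## 2 Problem Statement

The training set consists of objects $x_1,\dots,x_n\in\mathbb R^m$ with labels $y_i\in\{1,\dots,K\}$. We write $\succeq$ for coordinatewise dominance. A vector $v$ is *monotone* if $x_i\succeq x_j$ implies $v_i\ge v_j$. A set of indices is an *upper set* if its indicator is monotone, and a *lower set* if its complement is an upper set.

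A loss $L=(l_{yk})$ charges $l_{yk}$ for predicting $k$ when the label is $y$, with $l_{yy}=0$. The *gain* from raising the prediction from $u$ to $u+1$ is
$$g_u(y)=l_{yu}-l_{y,u+1}.$$
The loss is *monotone* if each $g_u$ is non-decreasing, negative for $y\le u$ and positive for $y>u$. This restates the definition in [1], and any such family of gains defines a monotone loss. The empirical risk of a labeling $d$, without normalization, is
$$R_L(d)=\sum_i l_{y_id_i}=\sum_i l_{y_i1}-\sum_{u=1}^{K-1}\ \sum_{i:\,d_i>u}g_u(y_i).\tag{1}$$
A monotone approximation is a monotone labeling of minimal risk. We denote this risk by $R_L^*$.

**Monotone estimates.** A *monotone estimate* is a sequence $P=(P_1,\dots,P_n)$ of distributions on the labels such that the vector of tail probabilities $P_i(\ge k)$ is monotone for every $k$. Its *plug-in labeling* $d$ gives object $i$ the lowest label $k$ minimizing $\mathbb E_{P_i}l_{Yk}$. For a monotone loss, $d$ is monotone [1, Theorem 1].

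The *ratio* of $P$ for $L$ is $R_L(d)/R_L^*$, with $0/0=1$. Let $\rho(P)$ be its supremum over monotone losses, and put
$$\rho(n,K)=\sup_{\text{training sets}}\ \inf_P\rho(P),$$
where the number of attributes is unrestricted.

A *linear loss* has gains proportional to $1_{y>u}-\alpha$, with $0<\alpha<1$ and a common positive factor. A *convex loss* has the form $l_{yk}=c(y-k)$, where $c$ is convex, $c(0)=0$ and $c>0$ elsewhere. Linear losses are convex, and convex losses are monotone. The gains of a convex loss are non-increasing in $u$, so its plug-in labeling satisfies
$$d_i>u\iff\mathbb E_{P_i}g_u>0.\tag{2}$$

It is necessary to allow distributions in place of single labels. A fixed relabeling that changes any label has unbounded ratio for linear losses, as $\alpha\to0$ or as $\alpha\to1$.

**The isotonic estimate.** Let $\hat z$ be the isotonic regression of $z\in\mathbb R^n$, its Euclidean projection onto the monotone vectors. We use two standard facts ([2]; for preorders see [12, Section 2]). First,
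$$\hat z_i=\max_{U\ni i}\ \min_{A\ni i}\ \frac1{|U\cap A|}\sum_{j\in U\cap A}z_j,\tag{3}$$
where $U$ ranges over upper sets and $A$ over lower sets. Second, for every level set $B=\{i:\hat z_i=v\}$ and every lower set $A$,
$$\sum_{i\in B}z_i=v|B|,\qquad\sum_{i\in B\cap A}z_i\ge v|B\cap A|.\tag{4}$$

The *isotonic estimate* $Q$ takes $(Q_i(\ge k))_i$ to be the isotonic regression of $(1_{y_i\ge k})_i$. By (3), it is a monotone estimate. We write $t_i=Q_i(\le y_i)$.

The second part of the next lemma is a form of the known quantile calibration of $Q$ [13]. We include a proof.

**Lemma 1.** *(a) For $z\in\{0,1\}^n$ and every lower set $A$,*
$$\sum_{i\in A:\,z_i=0}\frac{\hat z_i}{1-\hat z_i}\le\sum_{i\in A}z_i.$$
*(b) For $0\le t\le1$, at most $tn$ objects have $t_i\le t$. Consequently $t_i\ge1/n$, and every set $B$ of objects satisfies*
$$\sum_{i\in B}t_i^{-1/2}\le2\sqrt{n|B|}.\tag{5}$$

*Proof.* (a) Let $B$ be a level set with value $v$, and suppose that $B\cap A$ contains $p$ ones and $q>0$ zeros. By (4), $v<1$ and $p\ge v(p+q)$. Thus $qv/(1-v)\le p$. Sum over the level sets.

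(b) Let $t<1$ and $U_j=\{i:Q_i(\le j)\le t\}$. These are upper sets, and $U_1\supseteq\dots\supseteq U_K=\emptyset$. Apply (4) to $z_i=1_{y_i>j}$, to each level set contained in $U_j$, and to the complement of $U_{j+1}$. This gives
$$|\{i\in U_j\setminus U_{j+1}:y_i\le j\}|\le t\,|U_j\setminus U_{j+1}|.$$
Every object with $t_i\le t$ lies in $U_j\setminus U_{j+1}$ for some $j\ge y_i$, so summing over $j$ proves the first claim. The $h$-th smallest $t_i$ is therefore at least $h/n$, and (5) follows from $\sum_{h\le q}h^{-1/2}\le2\sqrt q$. □

## 3 Exact Optimality

We first determine which losses can join the linear ones at no cost. The "if" part below is the usual threshold decomposition [7,8,9]. Our contribution is the converse.

**Theorem 1.** *Let $L$ be a monotone loss. Every training set admits a monotone estimate with ratio 1 for $L$ and for all linear losses if and only if*
$$g_u(y)=s_u(1_{y>u}-\alpha_u),\qquad s_u>0,\quad0<\alpha_1\le\dots\le\alpha_{K-1}<1.\tag{6}$$

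*Proof.* By (4), every upper set $U$ satisfies
$$\sum_{i\in U}(z_i-\alpha)\le\sum_{i\in U}(\hat z_i-\alpha)\le\sum_i\max\{\hat z_i-\alpha,0\}.$$
Equality holds throughout for $U=\{\hat z>\alpha\}$. If $\alpha$ is not a value of $\hat z$, it holds only for this set. Under (6), the plug-in labeling of $Q$ has $d_i>u$ exactly when $Q_i(>u)>\alpha_u$. It therefore maximizes each inner sum in (1), which proves the "if" part.

Conversely, let $P$ be optimal for all linear losses. By the uniqueness just noted, $P_i(>u)>\alpha$ is equivalent to $Q_i(>u)>\alpha$ for all but finitely many $\alpha\in(0,1)$. Hence $P=Q$. It remains to find, when (6) fails, a training set on which $Q$ is not optimal for $L$.

We claim that there is a distribution $\pi$, with support $j_1<j_2<j_3$ and exactly two Bayes labels $k<k'$, such that $G(y)=l_{yk}-l_{yk'}$ is strictly increasing on the support. There are two cases.

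1. Some $g_u$ takes at least three values. The distribution on $\{u,u+1\}$ with $\mathbb Eg_u=0$ has exactly the Bayes labels $u$ and $u+1$. Move a small mass to a label where $g_u$ takes a third value, keeping $\mathbb Eg_u=0$.
2. Every $g_u$ takes two values. Then $g_u=s_u(1_{y>u}-\alpha_u)$, and $\alpha_u>\alpha_{u+1}$ for some $u$. For small $\delta>0$, define $\pi$ on $\{u,u+1,u+2\}$ by $\pi(>u)=\alpha_u-\delta/s_u$ and $\pi(>u+1)=\alpha_{u+1}+\delta/s_{u+1}$. Its Bayes labels are $u$ and $u+2$.

Describe a distribution $q$ on $\{j_1,j_2,j_3\}$ by the two coordinates
$$\big(G(j_h)-G(j_{h-1})\big)\big(q(\ge j_h)-\pi(\ge j_h)\big),\qquad h=2,3.$$
Their sum is $\mathbb E_qG$. Near $\pi$, the Bayes label is $k'$ if this sum is positive and $k$ if it is negative.

For small $\varepsilon>0$, place equally many objects at $x=0$ and $x=1$, with label frequencies having coordinates $(2\varepsilon,-\varepsilon)$ and $(-2\varepsilon,\varepsilon)$, respectively. Isotonic regression averages the first coordinates and preserves the second, giving $(0,-\varepsilon)$ and $(0,\varepsilon)$. Thus $Q$ assigns $k$ at $x=0$ and $k'$ at $x=1$. The constant labeling $k$ is strictly better, because $G$ has mean $-\varepsilon$ over the objects at $x=1$. All inequalities are strict, so the frequencies can be perturbed to be rational. □

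Every binary loss satisfies (6), so $\rho(n,2)=1$. The extended linear losses of [1] also satisfy it. Squared error does not when $K\ge3$.

## 4 Lower Bounds

All examples in this section have one attribute, with $x_i=i$. For $0<\eta\le w$, let $L_{\eta,w}$ be the convex loss with $c(z)=-z$ for $z\le0$ and $c(z)=\eta+w(z-1)$ for integers $z\ge1$. Its gains are
$$g_u(y)=\begin{cases}-1&y\le u,\\ \eta&y=u+1,\\ w&y\ge u+2.\end{cases}$$
The loss $L_w=L_{w,w}$ is linear. In the proofs, $\eta$ is sufficiently small in terms of the other parameters and does not depend on the estimate.

**Theorem 2.** *Let $K=3$, and let the $n$ labels be $(2,\dots,2,3,1)$. If $C\ge1$ and $C^2(1+C)<n$, there are three monotone losses such that every monotone estimate has ratio greater than $C$ for one of them. If $C^2(1+2C)<n$, all three can be chosen convex.*

*Proof.* Choose $s>C$ with $s^2(1+s)<n$. Suppose that $P$ has ratio at most $C$ for the three losses below, and put $p=P_n$.

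Take $L_w$ with $w/(1+w)=s/n$. If $p(1)>s/n$, the last object receives label 1 by (2), and hence so do all objects. This costs $nw$, whereas the constant labeling 2 costs $1+w$. The ratio would be at least $s$, so $p(1)\le s/n$.

Take $L_{\eta,1/s}$. If $p(3)>sp(1)$, the last object receives a label of at least 2, at a cost of at least 1. The constant labeling 1 costs $1/s+(n-1)\eta<1/C$. Therefore
$$p(3)\le sp(1)\le\frac{s^2}n<\frac1{1+s}.$$

Finally, take the loss with $g_1=(-\eta,\eta,\eta)$ and $g_2=(-1,-1,s)$. Since $\mathbb E_pg_2<0$, no object receives label 3, and the cost is at least $s$. The labeling $(2,\dots,2,3,3)$ costs $1+\eta<s/C$, a contradiction.

For the last claim, choose $s>C$ with $s^2(1+2s)<n$ and use $L_{2s}$ as the third loss. Again no object receives label 3. This costs at least $2s$, whereas $(2,\dots,2,3,3)$ costs 2. □

On this training set, the isotonic estimate has $Q_n(1)=1/n$ and $Q_n(3)=1/2$. The second step of the proof, with $s$ tending to $n/2$ from below, shows that
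$$\rho(Q)\ge n/2.\tag{7}$$
The same computation is valid for every $K\ge3$.

**Four or more classes.** With a fourth label, the linear losses can force both tails of one distribution to be small. Its remaining mass then has no suitable place.

**Theorem 3.** *Let $K\ge4$, $C_1,C_2\ge1$ and $C_1(8C_2+4)\le n$. There are a training set of size $n$ with one attribute, two linear losses and two further convex losses with the following property. Every monotone estimate has ratio greater than $C_1$ for one of the first two losses, or greater than $C_2$ for one of the last two.*

*Proof.* Take the labels
$$(2,\dots,2,\,4,\,1,\,3,\dots,3),$$
with both runs of length at least $N=\lfloor n/2\rfloor-1$. Let $o$ be the object labeled 1, and put $p=P_o$. For $k=2,3$, let $d^{(k)}$ give the two middle objects label $k$ and leave the others unchanged. Both labelings are monotone.

Choose $s_1>C_1$ and $s_2>C_2$ with $s_1(4s_2+2)<N+3$. Put $\tau=s_1/(N+3-2s_1)$, so that $2s_2\tau<1/2$.

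If $p(1)>\tau$, then $o$ receives label 1 under $L_\tau$. The cost is at least $\tau(N+3)$, whereas $d^{(2)}$ costs $1+2\tau$. If $p(\ge4)>\tau$, then $o$ receives a label of at least 4 under $L_{1/\tau}$. The cost is at least $N+3$, whereas $d^{(3)}$ costs $2+1/\tau$. In both cases the ratio is at least $s_1$. We may thus assume that $p(1)\le\tau$ and $p(\ge4)\le\tau$.

If $p(\le2)\ge1/2$, take $L_{\eta,2s_2}$. Then $\mathbb E_pg_2\le-\frac12+\eta+2s_2\tau<0$. The object labeled 4 receives a label of at most 2, at a cost of at least $2s_2$. The labeling $d^{(3)}$ costs $2+\eta$.

Otherwise $p(\ge3)>1/2$. Take the reflection of the same loss, with $c(-z)$ in place of $c(z)$. Its gain $g_2$ is $(-2s_2,-\eta,1,\dots,1)$, so $\mathbb E_pg_2>0$. Object $o$ receives a label of at least 3, at a cost of at least $2s_2$. The labeling $d^{(2)}$ costs $2+\eta$.

In both of the last two cases, the ratio exceeds $C_2$. □

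**Squared error.** When there are many classes, the losses of quantile and expectile regression already conflict. An *asymmetric squared loss* has $c(z)=z^2$ for $z\le0$ and $c(z)=wz^2$ for $z>0$, where $w>0$.

**Theorem 4.** *Let $n=(K-1)^2+2$, and let the labels be $(2,\dots,2,K,1)$. If $C\ge1$ and $12C^3<K-1$, there are two linear losses and one asymmetric squared loss such that every monotone estimate has ratio greater than $C$ for one of them.*

*Proof.* Put $S=K-1$ and $p=P_n$, and choose $s>C$ with $12s^3<S$. Suppose that all three ratios are at most $C$.

If $p(1)>2s/S^2$, then all objects receive label 1 under $L_{2s/S^2}$. This costs at least $2s$, whereas the constant labeling 2 costs at most 2. Hence $p(1)\le2s/S^2$.

Let $u=\lfloor S/2\rfloor+1$. If $p(>u)<1/(3s)$, then no label exceeds $u$ under $L_{2s}$. This costs at least $2s(K-u)\ge sS$, whereas $(2,\dots,2,K,K)$ costs $S$. Hence $p(>u)\ge1/(3s)$.

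Take the asymmetric squared loss with $w=1/(2sS^2)$. It has $g_1(1)=-1$ and $g_1(y)=w(2y-3)$ for $y\ge2$. Since $2y-3\ge S$ for $y>u$,
$$\mathbb E_pg_1\ge\frac{wS}{3s}-\frac{2s}{S^2}>0.$$
The last object therefore costs at least 1. The constant labeling 1 costs $2wS^2=1/s$, a contradiction. □

A training set defines a probability distribution, so these bounds also apply to expected risk when that distribution need not be monotonically constrained. The losses used have increasingly unequal costs, and this is unavoidable. If all the quotients $l_{yk}/|y-k|$ lie within a fixed factor of one another, the monotone approximation for absolute error is optimal within that factor.

## 5 Optimal Monotone Estimates

We first give a sufficient condition that does not mention the loss. For a set $A$ of objects, let $N_k(A)=|\{i\in A:y_i\ge k\}|$. The *mirror image* of a statement is obtained by reversing both the dominance relation and the order of the labels. This operation preserves the class of monotone losses and commutes with the construction of $Q$.

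**Lemma 2.** *Let $P$ be a monotone estimate with $P_i(\le y_i)>0$ and $P_i(\ge y_i)>0$ for all $i$. Suppose that, for every $k\ge2$ and every lower set $A$,*
$$\sum_{i\in A:\,y_i<k}\frac{P_i(\ge k)}{P_i(\le y_i)}\le C\,N_k(A),\tag{8}$$
*and that the mirror image of (8) also holds. Then $\rho(P)\le C+1$.*

*Proof.* Fix a monotone loss, its plug-in labeling $d$ and a monotone approximation $d^*$. Put $l^+_{ye}=l_{ye}1_{y>e}$, $l^-_{ye}=l_{ye}1_{y<e}$ and $\Delta_k(e)=l^+_{ke}-l^+_{k-1,e}$. For $e\ge k$ we have $\Delta_k(e)=0$, and for $e<k$,
$$\Delta_k(e)=g_{k-1}(k)+\sum_{u=e}^{k-2}\big(g_u(k)-g_u(k-1)\big).$$
Thus $\Delta_k$ is non-negative and non-increasing. We claim that
$$l^-_{y_id_i}-l^-_{y_id_i^*}\le\sum_{k>y_i}\Delta_k(d_i^*)\frac{P_i(\ge k)}{P_i(\le y_i)}.\tag{9}$$

Let $e=\max\{y_i,d_i^*\}$, so that $l^-_{y_id_i^*}=l_{y_ie}$. If $d_i\le e$, the left side of (9) is not positive. If $d_i>e$, it equals $-G(y_i)$, where
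$$G(y)=l_{ye}-l_{yd_i}=\sum_{u=e}^{d_i-1}g_u(y).$$
The function $G$ is non-decreasing, negative for $y\le e$, and at most $l_{ye}$ everywhere. Hence $G(y)\le G(y_i)1_{y\le y_i}+l^+_{ye}$. Since $d_i$ is a Bayes label,
$$0\le\mathbb E_{P_i}G\le G(y_i)P_i(\le y_i)+\sum_{k>e}\Delta_k(e)P_i(\ge k).$$
Now (9) follows from $e\ge y_i$ and $\Delta_k(e)\le\Delta_k(d_i^*)$.

For each $k$, the vector $(\Delta_k(d_i^*))_i$ is a non-negative combination of indicators of lower sets. Summing (9) over $i$ and applying (8) gives
$$\sum_i\big(l^-_{y_id_i}-l^-_{y_id_i^*}\big)\le C\sum_i\sum_{k=2}^{y_i}\Delta_k(d_i^*)=C\sum_il^+_{y_id_i^*}.$$
The argument did not use the rule for breaking ties, so its mirror image gives the same inequality with $l^+$ and $l^-$ exchanged. Adding the two yields $R_L(d)-R_L^*\le CR_L^*$. □

**Rescaled log-odds.** For $\gamma\in[\frac12,1]$, define
$$P_i^\gamma(\ge k)=\varphi\big(Q_i(\ge k)\big),\qquad\varphi(t)=\frac{t^\gamma}{t^\gamma+(1-t)^\gamma}.$$
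The map $\varphi$ multiplies log-odds by $\gamma$. It is familiar from probability weighting [14] and temperature scaling [15]. It is increasing and fixes 0 and 1, so $P^\gamma$ is a monotone estimate.

**Theorem 5.** *For every training set, every $K$ and every $\gamma\in[\frac12,1]$, the estimate $P^\gamma$ has ratio at most $n^{1-\gamma}$ for all linear losses, and*
$$\rho(P^\gamma)\le\sqrt8\,n^\gamma+1.$$

*Proof.* The denominator of $\varphi$ lies between 1 and $\sqrt2$. Thus $\varphi(t)\le\sqrt t$ for all $t$, and $\varphi(t)\ge n^{1/2-\gamma}\sqrt{t/2}$ for $t\ge1/n$. Since $\varphi(1-t)=1-\varphi(t)$, we have $P_i^\gamma(\le y_i)=\varphi(t_i)$.

Fix $k$ and a lower set $A$. Let $B$ range over the level sets of $(Q_i(\ge k))_i$, with values $v_B$. By (5) and then (4), the left side of (8) is at most
$$\begin{aligned}\sqrt2\,n^{\gamma-1/2}\sum_B\sqrt{v_B}\sum_{i\in B\cap A}t_i^{-1/2}&\le\sqrt8\,n^\gamma\sum_B\sqrt{v_B|B\cap A|}\\&\le\sqrt8\,n^\gamma\sum_B\sqrt{N_k(B\cap A)}\\&\le\sqrt8\,n^\gamma N_k(A).\end{aligned}$$
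The last step holds because the counts are integers. The mirror image holds by symmetry, and Lemma 2 gives the bound on $\rho(P^\gamma)$.

Now scale a linear loss so that underestimation costs 1 per class and overestimation costs $\omega=\alpha/(1-\alpha)$ per class. The plug-in labeling of $P^\gamma$ for $\omega$ is that of $Q$ for $\omega^{1/\gamma}$. The odds of each $Q_i(\ge k)$ are 0, $\infty$ or in $(1/n,n)$. Hence the plug-in labeling of $Q$ is the same for all parameters at least $n$, and likewise for all parameters at most $1/n$. Put
$$\omega'=\begin{cases}\min\{1/n,\omega\}&\omega^{1/\gamma}<1/n,\\ \omega^{1/\gamma}&1/n\le\omega^{1/\gamma}\le n,\\ \max\{n,\omega\}&\omega^{1/\gamma}>n.\end{cases}$$
Our labeling is the plug-in labeling of $Q$ for $\omega'$, so it is optimal for $\omega'$ by the proof of Theorem 1. In each case $\omega$ and $\omega'$ differ by a factor of at most $n^{1-\gamma}$. The underestimation costs agree, so the labeling is optimal for $\omega$ within this factor. □

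By Theorem 3, for $K\ge4$ every estimate with a guarantee of $n^{1-\gamma}$ for linear losses has worst-case ratio $\Omega(n^\gamma)$ for convex losses. The family $P^\gamma$ therefore attains this trade-off up to an absolute constant.

**Three classes.** Here a better estimate exists. It uses one additional isotonic regression, which ignores the middle class.

**Theorem 6.** *For $K=3$ and $n\ge512$, every training set admits a monotone estimate with $\rho(P)\le n^{1/3}+3n^{2/9}$.*

*Proof.* Put $\theta=n^{1/9}\ge2$, $r=\theta^3$, $a_i=Q_i(3)$ and $b_i=Q_i(1)$. On the set $S=\{i:y_i\ne2\}$, let $c$ be the isotonic regression of $1_{y_i=3}$.

Removing the objects labeled 2 from a set cannot decrease the proportion of label 1 or of label 3. Thus (3) gives $a_i\le c_i\le1-b_i$ on $S$. For $i\notin S$, define $c_i$ as the largest of $a_i$ and the values $c_j$ with $j\in S$ and $x_i\succeq x_j$. Then $c$ is monotone, and $a\le c\le1-b$ everywhere.

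Define
$$f(a,c)=\min\{c/r,\ ra,\ \theta^{-5}\},\qquad h(a,c)=\max\Big\{\frac a{a+r(1-a)},\ f(a,c)\Big\},$$
and set $P_i(3)=h(a_i,c_i)$ and $P_i(1)=h(b_i,1-c_i)$. Since $h(a,c)\le c$ for $a\le c$, these probabilities sum to at most 1. Give the remaining mass to label 2. The function $h$ is non-decreasing in both arguments, so $P$ is a monotone estimate.

We verify (8) with $C=r+2\theta^2+1$. Its denominators are positive, because $b_i\ge1/n$ when $y_i=1$, and $a_i<1$ when $y_i\le2$. For $k=2$, each term is at most $r(1-b_i)/b_i$, and Lemma 1(a) applies.

For $k=3$, fix a lower set $A$. Let $N=N_3(A)$, $A_j=\{i\in A:y_i=j\}$ and $f_i=f(a_i,c_i)$. Lemma 1(a), applied to the whole training set and to $S$, gives
$$\sum_{A_1\cup A_2}\frac{a_i}{1-a_i}\le N,\qquad\sum_{A_1}\frac{c_i}{1-c_i}\le N.\tag{10}$$
If $N=0$, all these $a_i$ vanish, and so does the left side of (8). Assume $N\ge1$, and put $\kappa=1/(1-\theta^{-5})\le32/31$. For $i\in A_2$, the term in (8) satisfies
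$$\frac{P_i(3)}{1-P_i(3)}\le\max\Big\{\frac{a_i}{r(1-a_i)},\ \kappa f_i\Big\}.\tag{11}$$
For $i\in A_1$, the term is $P_i(3)/P_i(1)$, and $rb_i\ge r^{-2}$.

*Case $N\ge\theta^2-1$.* For $i\in A_1$ we have
$$P_i(1)\ge\min\Big\{\frac{1-c_i}r,\ \frac1{r^2}\Big\},\qquad P_i(3)\le\min\Big\{c_i,\ \frac{c_i}{r(1-c_i)}\Big\}.$$
Hence $P_i(3)/P_i(1)\le rc_i/(1-c_i)$, and $A_1$ contributes at most $rN$. By (10) and (11), $A_2$ contributes at most $N/r+\kappa\theta^4$. This is at most $2\theta^2N$, since $N\ge\frac34\theta^2$.

*Case $N<\theta^2-1$.* For $i\in A_1$, (10) gives $1-c_i\ge1/(N+1)>\theta^{-2}$. Thus $P_i(1)\ge\min\{rb_i,\theta^{-5}\}\ge r^{-2}$, and
$$\frac{P_i(3)}{P_i(1)}\le\frac{ra_i}{1-a_i}+\frac{f_i}{P_i(1)}.$$
If $b_i\ge\theta/n$, then $P_i(1)\ge\theta^{-5}$, and the last fraction is at most $\theta^2c_i$. By Lemma 1(b), at most $\theta$ objects of $A_1$ have $b_i<\theta/n$. For each of them, the last fraction is at most $\theta$. By (11), each term from $A_2$ is at most $\kappa ra_i/(1-a_i)$. Using (10), the total is at most
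$$\kappa rN+\theta^2N+\theta^2\le(r+2\theta^2+1)N.$$

We have used only that $c$ is monotone, lies between $a$ and $1-b$, and agrees with the isotonic regression on $S$. These properties are symmetric, so the mirror image of (8) holds as well. Lemma 2 gives $\rho(P)\le r+2\theta^2+2\le r+3\theta^2$. □

**Corollary 1.** *For $n\ge512$,*
$$n^{1/3}-\tfrac13\le\rho(n,3)\le n^{1/3}+3n^{2/9},$$
*and, for every $K\ge4$,*
$$\sqrt{n/8}-\tfrac14\le\rho(n,K)\le\sqrt{8n}+1.$$
*For every $K\ge3$, the worst-case value of $\rho(Q)$ is $\Theta(n)$.*

*Proof.* For the lower bounds, take $C=n^{1/3}-\frac13$ in Theorem 2 and $C_1=C_2=\sqrt{n/8}-\frac14$ in Theorem 3. The upper bounds are Theorem 6 and Theorem 5 with $\gamma=\frac12$. The last claim follows from (7) and Theorem 5 with $\gamma=1$. □

## 6 Summary

We determined how well a training set can be monotonized, in the worst case, when the monotone loss is chosen afterwards. Exact optimality extends from the linear losses to the losses (6) and no further. Over all monotone losses, the best ratio of empirical risks is 1 for two classes, asymptotic to $n^{1/3}$ for three, and of order $\sqrt n$ for any larger number.

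For $K\ge4$, rescaling the cumulative log-odds of the isotonic estimate attains the optimal order. Up to constants, it also attains the best trade-off between linear losses and general monotone losses. The leading constant for $K\ge4$ and the optimal order for the smaller family of Theorem 4 remain open.
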